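# Diffusion Models Learn Nonparametric Mixtures in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theory for diffusion models assumes that accurate score estimates are available. We show how to compute them from samples for a large class of multimodal, nonparametric, full-dimensional targets. The target is any mixture of $K$ unknown distributions on $\mathbb R^d$, each of which has bounded posterior covariance under Gaussian noise. Arbitrary strongly log-concave components are one example. We assume no separation between components and no lower bound on their weights. At any fixed early-stopping level, and for polynomially bounded means, our algorithm uses $\exp(\mathrm{polylog}(dK/\varepsilon))$ samples and time. It returns $\ell_2$-accurate scores with which the DDPM sampler has total variation error at most $\varepsilon$. Quasi-polynomial sample size is necessary for this class. The result also covers data that vary along an unknown low-dimensional set while carrying non-Gaussian variation in all $d$ coordinates. The algorithm lowers the noise level gradually, and uses the diffusion model learned so far to build Gaussian coordinates around every component.

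## 1 Introduction

A diffusion model is built in two stages (Ho et al., 2020; Song et al., 2021). First the scores of noisy versions of the target are estimated from data. A sampler then uses them to turn noise into a new data point. Li and Yan (2024) proved that $T$ steps of the DDPM sampler give total variation (TV) error $\widetilde O(d/T+\varepsilon_{\mathsf{score}})$ for essentially every target, where $\varepsilon_{\mathsf{score}}$ is the $\ell_2$ error of the first stage. They also replaced $d$ by an intrinsic dimension, and asked for score-learning algorithms with the same adaptivity.

The second stage is now well understood. The dependence on accuracy can be made polylogarithmic (Chen et al., 2026a). With accurate scores, the optimal number of evaluations is $\widetilde\Theta(\sqrt d)$ (Xun and Price, 2026; Chen et al., 2026b; Wang and Zhang, 2026). All of these results take $\varepsilon_{\mathsf{score}}$ as given. This paper is about making it small.

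**Prior guarantees for score learning.** Existing results have at least one of three limitations.

- *Exponential sample size.* For general smooth targets, the number of samples is exponential in $d$ (Oko et al., 2023; Wibisono et al., 2024). Adaptive rates replace $d$ by the dimension of the support (Azangulov et al., 2024; Chakraborty et al., 2026; Wu and Cai, 2026). They give no gain when the data also vary substantially in every other direction.
- *Gaussian components.* Gatmiry, Kelner and Lee (2024) learn in quasi-polynomial time the Gaussian smoothing of a distribution on $K$ balls of constant radius, under a minimum-weight assumption. Chen, Kontonis and Shah (2024) learn mixtures of well-conditioned Gaussians in time $d^{\mathrm{poly}(K/\varepsilon)}$. A recent preprint [A] approaches Gaussian mixtures by positive semidefinite density fitting. In these settings each component is near a Gaussian, which can serve as a reference measure. A strongly log-concave law can be at KL divergence $\Omega(d)$ from every Gaussian, even after smoothing.
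- *A single component.* Polynomial approximation and regression under one log-concave measure are studied by Bizeul and Klartag (2025) and in [B]. The preprint [C] studies the learning of one distribution with bounded curvature and bounded posterior variance. Such conditions fail for a mixture with two distant modes.

This leaves the following question.

> *Can scores be learned efficiently for targets that are at once multimodal, nonparametric and full-dimensional?*

| Work | Components | Weights | Time and samples |
|---|---|---|---|
| Gatmiry et al. (2024) | constant-radius support, plus isotropic noise | at least $w$ | $\exp(\mathrm{polylog}(d/(w\varepsilon)))$ |
| Chen et al. (2024) | well-conditioned Gaussians | arbitrary | $d^{\mathrm{poly}(K/\varepsilon)}$ |
| **This paper** | bounded posterior covariance, plus isotropic noise | arbitrary | $\exp(\mathrm{polylog}(dK/\varepsilon))$ |

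*Table 1. End-to-end guarantees for diffusion models in TV distance, with polynomially bounded means. The last class contains the first two.*

**Our contributions.** We answer the question affirmatively.

- *An end-to-end guarantee.* We learn the scores of any mixture of $K$ distributions with bounded posterior covariance, in time quasi-polynomial in $d$, $K$ and $1/\varepsilon$. To our knowledge, no such guarantee in TV distance was known for unseparated mixtures of strongly log-concave distributions.
- *No separation or weight assumption.* Components may overlap in any pattern and may be arbitrarily light. In particular, this removes the minimum-weight assumption of Gatmiry et al. (2024), which they left as an open question.
- *Adaptivity to low-dimensional structure.* If the coarse structure of the data lies in an unknown set of metric entropy $k$, the cost is $\exp(\mathrm{poly}(k,\log(d/\varepsilon)))$. This holds even when the support of the data is $d$-dimensional.

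We claim no priority for the Gaussian or single-component special cases.

## 2 Problem set-up

As usual, the reverse process is stopped early. The goal is to learn $p_\tau:=p_{\mathsf{data}}*\mathcal N(0,\tau I_d)$. Our algorithm needs only samples from $p_\tau$, which can be produced from clean samples. When describing the processes we rescale so that $\tau=2$.

**Forward process.** Let $X\sim p_{\mathsf{data}}*\mathcal N(0,I_d)$ and $h=1/T$. With independent standard Gaussian vectors $g_t$, put
$$\xi_t=\sqrt h\,X+g_t,\qquad y_t=\sqrt h\sum_{l\le t}\xi_l\qquad(1\le t\le T).$$
Then $y_T\sim p_\tau$, and $y_t/(th)$ is $X$ plus noise of variance $1/(th)$. Thus $y_T\to\cdots\to y_0=0$ is the forward process, in the parametrization of stochastic localization (Eldan, 2013; Montanari, 2023). Whatever the target, the conditional law of $\xi_{\le t}$ given $y_t$ is the *bridge*
$$\xi_l=\frac{y_t}{t\sqrt h}+g'_l-\frac1t\sum_{l'\le t}g'_{l'}\qquad(l\le t),\tag{2.1}$$
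with fresh Gaussians $g'_l$. A sample of $p_\tau$ therefore yields a sample of the whole path.

**Reverse process.** The denoiser $m_t(y)=\mathbb E[X\mid y_t=y]$ is an affine function of the score, by Tweedie's formula. Given estimates $\widehat m_t$, the sampler is
$$Y_0=0,\qquad Y_t=Y_{t-1}+h\,\widehat m_{t-1}(Y_{t-1})+\sqrt h\,W_t,\qquad W_t\sim\mathcal N(0,I_d).\tag{2.2}$$
After rescaling, this is DDPM with the coefficients of Li and Yan (2024, Theorem 2), run on equally spaced signal-to-noise ratios. We measure the estimation error by
$$\varepsilon_{\mathsf{score}}^2=\frac1T\sum_{t<T}\mathbb E|\widehat m_t(y_t)-m_t(y_t)|^2 .$$

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\gamma$ for the standard Gaussian measure or density in any dimension. For a smooth map $F$, set
$$[F]_q(x)=\sup_{|u|=1}\|\nabla^q\langle u,F\rangle(x)\|_{\mathrm F}/q!.$$
Running time counts operations on real numbers, including elementary functions and Gaussian draws.

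## 3 Main results

### 3.1 General theory: quasi-polynomial score learning

**Assumption 1.** The target is a mixture $p_{\mathsf{data}}=\sum_{j=1}^Kw_j\pi^j$. For each $j$, if $X_0\sim\pi^j$ and $G\sim\mathcal N(0,I_d)$ are independent, then $|\mathbb EX_0|\le R\sqrt\tau$ and
$$\mathsf{Cov}(X_0\mid X_0+\sqrt u\,G=z)\preceq\kappa\tau I_d\qquad\text{for all }u\ge\tau/2,\ z\in\mathbb R^d.$$

**Theorem 1.** *There is a universal constant $c$, and for each $\kappa\geq 0$ a constant $C_\kappa$, with the following property. Let $R\ge1$ and $\varepsilon\in(0,1/2]$, and suppose Assumption 1 holds. Given $(K,R,\kappa,\tau,\varepsilon)$ and samples from $p_\tau$, an algorithm returns denoisers $\widehat m_0,\dots,\widehat m_{T-1}$ such that, with probability at least $1-\varepsilon$,*
$$\varepsilon_{\mathsf{score}}\le\varepsilon,\qquad \mathsf{KL}(p_\tau\,\|\,p_{Y_T})\le\varepsilon^2,\qquad \mathsf{TV}(p_\tau,p_{Y_T})\le\varepsilon .$$
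*The sample size, the training time and the time to run (2.2) are all at most*
$$\exp\big(C_\kappa\log^{c}(dKR/\varepsilon)\big).$$

We comment on the scope of the theorem.

- *Admissible components.* Every $(\kappa\tau)^{-1}$-strongly log-concave law satisfies the covariance condition, by the Brascamp–Lieb inequality. So does every law on a ball of radius $\sqrt{\kappa\tau}$, and every rotated product of laws on intervals of length $2\sqrt{\kappa\tau}$. The condition is preserved by products. Reweighting by an arbitrary function with values in $[1,b]$ multiplies $\kappa$ by at most $b$.
- *Gaussian mixtures.* A mixture with unknown covariances $\tau I\preceq\Sigma_j\preceq(1+\kappa)\tau I$ already has the form $p_\tau$. It is therefore learned with no further smoothing.
- *Size of the bound.* Our proof gives $c\le1000$, and $C_\kappa$ grows very quickly with $\kappa$. The theorem is a complexity statement for fixed $\kappa$. Its training procedure is a sequence of convex programs and is not meant for practical use.

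The quasi-polynomial form of the bound cannot be avoided.

**Proposition 1.** *Let $K=1$, $\tau=1$, $\kappa=3$ and $R=\sqrt d$. Any procedure that learns $p_\tau$ to TV error $1/4$ with probability $2/3$ under Assumption 1 needs $d^{\Omega(\log d)}$ samples.*

This follows from a standard packing argument, given in Appendix B.

The difficulty in Theorem 1 is localization. Gatmiry et al. (2024) fit polynomials on cells around approximate centers, and refresh the centers with the learned score as the noise decreases. We keep their idea of alternating these two steps. Our components, however, can share their means and covariances and still be nearly singular to one another, so centers are of no use.

We replace a center by a *reference model*. This is a diffusion sampler whose drift is a low-degree, essentially Lipschitz polynomial of its own driving noise. Reference models form a convex set, and each has an explicit density and exactly Gaussian coordinates. The proof has two halves.

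1. References within polylogarithmic distance of the components yield very accurate denoisers.
2. Accurate denoisers yield new references within a *fixed* polylogarithmic distance. To obtain one, we repeatedly re-noise and denoise a generated sample, then fit a reference to the resulting cloud.

The second half resets the error, so errors do not accumulate across noise levels.

### 3.2 Adapting to unknown low-dimensional structure

Because the bound involves $K$ only through $\log K$, it applies to every set of small metric entropy. This is the notion of intrinsic dimension used by Li and Yan (2024).

**Corollary 1.** *Let $\mathcal M$ be an unknown subset of the ball of radius $R\sqrt\tau$. Suppose it is partitioned into at most $e^k$ unknown cells, each contained in a ball of radius $\sqrt\tau$. Let $X_0=U+V$, where $U$ has any law on $\mathcal M$. Given the cell of $U$, let $V$ be independent of $U$, centered, and either zero or $(\kappa\tau)^{-1}$-strongly log-concave, with a law that depends arbitrarily on the cell. Then the conclusions of Theorem 1 hold at cost $\exp(C_{\kappa+1}(k+\log(dR/\varepsilon))^c)$.*

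*Proof.* Take the cells as components. Given $U$ and a noisy observation, the covariance of $X_0$ is at most $\kappa\tau I$. Its mean has Jacobian $I-\mathsf{Cov}/u$ with respect to $U$, which lies between $0$ and $I$ by the Brascamp–Lieb inequality. This mean therefore ranges over a ball of radius $\sqrt\tau$. The law of total covariance gives Assumption 1 with $\kappa+1$. ∎

## 4 Proof of Theorem 1

### 4.1 Preliminaries

Constants $C$ depend only on $\kappa$. Put $Q_0=\lceil c_\kappa dKR/\varepsilon\rceil$ and
$$Q=Q_0^{20},\quad \ell=\log Q,\quad T=Q^{50},\quad D=\lceil\ell^9\rceil,\quad B=e^{D^3},\quad \alpha=e^{-D^8}.$$
We take $c_\kappa$ so large that $\ell$ exceeds all constants below. "Quasi-polynomial" means $\exp(\ell^{O(1)})$.

Let $I$ be the component label and $P$ the law of $(I,\xi)$. Let $P^j$ be the law given $I=j$, and let $m_t^j$ be its denoiser. The density of $\xi_{\le t}$ is $p_t=\sum_jw_jp^j_t$, where
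$$p_t^j(\xi)=\gamma(\xi)\,e^{\Lambda_t^j(y_t)},\qquad \Lambda^j_t(y)=\log\mathbb E_{P^j}e^{\langle y,X\rangle-th|X|^2/2},\qquad\nabla\Lambda_t^j=m_t^j .$$

Call a map $v$ on $(\mathbb R^d)^n$ *causal* if its $t$-th block depends only on the earlier blocks. Then $q_v(\xi):=\gamma(\xi-v(\xi))$ is a probability density, and $\xi-v(\xi)$ is standard Gaussian under it.

Let $v^j_t(\xi)=\sqrt h\,m^j_{t-1}(y_{t-1})$. The law $\widetilde P^j$ with density $\widetilde p^j=q_{v^j}$ is DDPM for component $j$. We write the solution of $\xi=W+v^j(\xi)$ as $\xi=W+\theta^j(W)$. Thus $\theta^j$ is the same drift, expressed as a function of the driving noise.

**Lemma 1.** *Let $\Gamma=e^{4\kappa}$. There is $A=A(\kappa)\ge1$ such that the following hold for every $j$.*

*(a) Under $P^j$, the law of $X$ and all its tilts by $e^{\langle y,x\rangle-s|x|^2/2}$, $s>0$, have log-Sobolev constant at most $\Gamma$. Also $\mathbb E_{P^j}|X|^2\le Q_0^2$ and $|m_t^j(y)|\le C(Q_0+|y|)$.*

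*(b) For all $q\ge1$, we have $[m^j_t]_q\le\Gamma^{(q+1)/2}$ and $[\theta^j_t]_q\le\sqrt h\,A^q$ everywhere.*

*(c) Both $\int(p^j)^2/\widetilde p^j$ and $\int(\widetilde p^j)^2/p^j$ are at most $2$.*

*(d) If $\xi=W+\beta$ for vectors in $(\mathbb R^d)^t$, then $|\beta-\theta^j(W)|$ and $|\beta-v^j(\xi)|$ are within a factor $C$ of each other.*

*Proof.* See Appendix A.1. ∎

By (a) and (c), $\mathbb E_\gamma|\theta^j_t|\le\sqrt{2h}\,Q_0$. Gaussian concentration and (b) then give
$$\|\theta^j_t\|_{L^2(\gamma)}\le\sqrt h\,Q,\qquad \mathbb E_\gamma(|\theta^j_t|/\sqrt h-Q^2)_+\le e^{-Q},\qquad \mathbb E_\gamma(|\theta^j|-Q^2)_+\le e^{-Q}.\tag{4.1}$$

### 4.2 Step 1: introducing reference models

Let $\Theta_n$ be the set of causal polynomial maps $\theta$ on $(\mathbb R^d)^n$ of degree at most $D^{33}$ with $\|\theta_t\|_{L^2(\gamma)}\le\sqrt h\,Q$ for all $t$. Define a penalty, convex in $\theta$, by
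$$\mathsf{pen}(\theta,w)=\max_{t\le n}\ \max\Big\{0,\ \ \frac{|\theta_t(w)|}{\sqrt h}-Q^2,\ \ \max_{1\le q\le D^7}\Big(\frac{[\theta_t]_q(w)}{\sqrt h}-A^q\Big)\Big\}.$$
A *reference of length $n$* is a $\theta\in\Theta_n$ with $\mathbb E_\gamma\,\mathsf{pen}(\theta,W)\le\alpha$.

Let $P_\theta$ be the law of $\xi=W+\theta(W)$. This map is inverted block by block, and $\xi_{\le t}$ has density $p_{\theta,t}(\xi)=\gamma(W_{\le t})$. We measure distances by the pseudometric
$$\rho_t(\theta,\theta')=\mathbb E_\gamma|\theta_{\le t}(W)-\theta'_{\le t}(W)|.$$
The first lemma shows that every component is close to a reference.

**Lemma 2.** *The projection $\overline\theta^j$ of $\theta^j$ onto polynomials of degree at most $D^{33}$ belongs to $\Theta_n$. It satisfies $\mathbb E_\gamma\mathsf{pen}(\overline\theta^j,W)\le\alpha/4$ and $\rho_n(\overline\theta^j,\theta^j)\le\alpha$.*

The second shows that distance controls rare events in both directions.

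**Lemma 3.** *Let $\theta$ be a reference, let $\rho=\rho_t(\theta,\theta^j)$, and let $D\le M\le D^7$.*

*(a) Suppose $\rho^2\le M$, and let $E$ be an event depending on $\xi_{\le t}$. If one of $P_\theta(E)$ and $P^j(E)$ is at most $e^{-CM}$, then the other is at most $e^{-M}$.*

*(b) If $\rho^2\ge CM$, then $\int\min(p^j_t,p_{\theta,t})\le e^{-M}$.*

The third shows that likelihood ratios of nearby components have low degree in the coordinates $W$. Put $\mathsf{sat}(x)=x/(1+x/B)$.

**Lemma 4.** *Let $\theta$ be a reference and $L_j=p_t^j/p_{\theta,t}$. Let $c_j\ge0$ vanish unless $\rho_t(\theta,\theta^j)\le D^2$. Then $\mathsf{sat}(\sum_jc_jL_j)^{1/2}$ is within $e^{-D^5}$ in $L^2(\gamma)$ of a polynomial in $W_{\le t}$ of degree at most $3D^{100}$.*

These lemmas are proved in Appendices A.2–A.4.

### 4.3 Step 2: from references to denoisers

Suppose we hold a list of at most $Q^2$ references of length $n$. For each $\theta$ in the list and each $1\le t<n$, we fit a positive semidefinite model (Marteau-Ferey et al., 2020; see also [A]) to the ratio $p_t/p_{\theta,t}$.

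Let $\mathsf H$ be the vector of orthonormal Hermite polynomials in $W_{\le t}$ of degree at most $3D^{100}$. Put
$$z_\Sigma=B^{-10}+\mathsf H^\top\Sigma\,\mathsf H,\qquad\psi(z)=\log(z\wedge B)-(z\wedge B)/B .$$
Draw a quasi-polynomial number $N$ of fresh data paths and convert them to the coordinates of $\theta$. Solve the concave program
$$\max_{\Sigma\succeq0,\ \mathsf{Tr}\,\Sigma\le2}\ \frac1N\sum_{a\le N}\psi\big(z_\Sigma(W^{(a)})\big)-\mathsf{Tr}\,\Sigma\tag{4.2}$$
to within $1/B$. The cap at $B$ prevents distant components from distorting the fit. Call the resulting function $z_\theta$, and set
$$\widehat p_t=\max_\theta\ p_{\theta,t}\cdot(z_\theta\wedge B).$$

Now take the finite-difference gradient of $\log(\widehat p_t/\gamma)$ in the block $\xi_t$, with increment $h^5$. Divide it by $\sqrt h$ and project onto the ball of radius $Q^2$. Call the result $\widehat\mu_t(\xi_{\le t})$. Let $\widehat\mu_0$ be the similarly projected sample mean of $y_T$.

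**Lemma 5.** *Let $\mathcal N$ be the set of $j$ with $\rho_n(\theta,\theta^j)\le3D$ for some $\theta$ in the list. With probability at least $1-Q^{-6}$ over the training data,*
$$P\Big(I\in\mathcal N,\ \max_{t<n}|\widehat\mu_t(\xi_{\le t})-m_t(y_t)|>h\Big)\le h.\tag{4.3}$$

*Proof.* See Appendix A.5. ∎

### 4.4 Step 3: from denoisers to references

Let $n\ge Q^{46}$, and put $n'=n-\lceil n/\ell^3\rceil$ and $S=\lceil\ell^5\rceil$. Define $\widehat v_t=\sqrt h\,\widehat\mu_{t-1}$. Let $\widehat P$ be the learned path law, with density $\widehat q=q_{\widehat v}$.

A *walk* consists of $S$ sweeps, each with two moves.

1. Keep $\xi_{\le n'}$ and regenerate the remaining blocks from $\widehat P$.
2. Propose a fresh bridge $\xi'$ with the same $y_n$, using (2.1). Accept it with probability $1\wedge\frac{(\widehat q/\gamma)(\xi')}{(\widehat q/\gamma)(\xi)}$.

This is a Metropolized form of the proximal sampler (Lee, Shen and Tian, 2021). Both moves preserve $\widehat P$ exactly, however inaccurate $\widehat v$ may be.

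Draw $Q^2$ *anchors* $x$ from $\widehat P$. From each anchor run $N$ independent walks. At each endpoint $\xi$, record $\beta=\widehat v(\xi)$ and $W=\xi-\beta$. With fresh Gaussians $G^{(a)}$, solve the convex program
$$\min_{\theta\in\Theta_n}\ \frac1N\sum_{a}|\theta(W^{(a)})-\beta^{(a)}|\quad\text{subject to}\quad\frac1N\sum_a\mathsf{pen}(\theta,G^{(a)})\le\frac\alpha2\tag{4.4}$$
to within $1$. The $Q^2$ solutions form the new list. Call a component $i$ *heavy* if $w_i\ge1/Q$.

**Lemma 6.** *Suppose that every heavy $i$ has $\rho_n(\theta,\theta^i)\le2D$ for some $\theta$ in the old list, and that (4.3) holds. With probability at least $1-Q^{-6}$, the new list consists of references, and every heavy $i$ has $\rho_n(\theta,\theta^i)\le D$ for one of them.*

To prove this we compare with an *ideal walk* $(I_l,\xi^l)_{0\le l\le S}$, started from $P$. In each sweep it draws $I_{l+1}$ from the posterior given $\xi^l_{\le n'}$, regenerates the remaining blocks from $P^{I_{l+1}}$, and draws a fresh bridge. Every pair it visits has law $P$. Let $\nu_x$ be the law of $\xi^S$ given $\xi^0=x$.

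The next two lemmas say that this walk stays near its initial component but forgets its initial point.

**Lemma 7.** *Suppose $i$ and $j$ are joined by a chain of at most $S$ steps in which consecutive labels $a,b$ satisfy $\int\min(p^a_{n'},p^b_{n'})\ge Q^{-12}$. Then $\rho_n(\theta^i,\theta^j)\le C\ell^8$.*

**Lemma 8.** *For heavy $i$, we have $\mathbb E_{x\sim P^i}\mathsf{KL}(\nu_x\,\|\,p_n)\le3\ell$.*

These are proved in Appendices A.6 and A.7.

*Proof of Lemma 6.* By Lemma 12(b), for quasi-polynomial $N$ the empirical penalty is within $\alpha/4$ of its mean, uniformly on $\Theta_n$, except with probability $Q^{-10}$. On this event every feasible point of (4.4) is a reference, and every $\overline\theta^i$ is feasible. Fix a heavy $i$.

*The learned law is accurate near the references.* Let $\eta=Q^{-10}$. Let $\mathcal A$ be the set of paths with $|\log(\widehat q_t/p_t)|\le\eta$ for both $t\in\{n',n\}$. Let $v$ be the exact drift of the mixture.

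By Lemma 9(a), $\mathsf{TV}(p_n,q_v)\le\sqrt h\,Q_0$. So at both times, $|\log(q_v/p)|\le\eta/2$ outside probability $CQ^{-14}$. If $|v-\widehat v|\le h$, then $|\log(q_v/\widehat q)|\le h(|\xi|+3Q^2)$. Moreover $|\xi|\le Q^{31}$ outside probability $\eta$. With (4.3), this gives
$$P(I\in\mathcal N,\ \xi\notin\mathcal A)\le2\eta.\tag{4.5}$$

*The recorded pairs nearly fit the current component.* By Lemma 1(c), $p^j\le Q^{11}\widetilde p^j$ outside $P^j$-probability $2Q^{-11}$. On $\mathcal A$ we also have $w_jp^j\le2\widehat q$. Where both bounds hold, $w_jp^j\le Q^{11}\min(\widehat q,\widetilde p^j)$. Lemmas 9(b) and 1(d) therefore give
$$P\big(\xi\in\mathcal A,\ |\beta-\theta^I(W)|>C\sqrt\ell\big)\le\eta.\tag{4.6}$$
On $\mathcal A$, the law of $W$ under $P$ is at most $2\gamma$. Each $|\theta^j-\theta^i|$ is $2A$-Lipschitz. Gaussian concentration and a union bound over $j$ give
$$P\big(\xi\in\mathcal A,\ |\theta^I(W)-\theta^i(W)|>\rho_n(\theta^I,\theta^i)+C\sqrt\ell\big)\le\eta.\tag{4.7}$$

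*The ideal walk stays near $i$.* Consecutive labels equal $(a,b)$ with probability
$$\int w_aw_b\,p^a_{n'}p^b_{n'}/p_{n'}\le\int\min(p^a_{n'},p^b_{n'}).$$
So outside probability $SK^2Q^{-12}$, the labels form a chain as in Lemma 7. If also $I_0=i$, they all lie within $C\ell^8\le D$ of $i$, and hence belong to $\mathcal N$.

Let $\mathcal E$ be the event that all visited paths lie in $\mathcal A$ and that the endpoint satisfies $|\beta-\theta^i(W)|\le C\ell^8$. By (4.5)–(4.7) and $w_i\ge1/Q$, we have $\mathbb P(\mathcal E^c\mid I_0=i)\le Q^{-8}$. Markov's inequality and Lemma 8 show that the anchors with
$$\mathbb P(\mathcal E^c\mid\xi^0=x)\le Q^{-7}\qquad\text{and}\qquad\mathsf{KL}(\nu_x\,\|\,p_n)\le12\ell\tag{4.8}$$
have $P^i$-measure at least $1/2$. They lie in $\mathcal A$, so their $\widehat P$-measure is at least $1/(4Q)$.

*Passing to the actual walk.* Let $\widehat\nu_x$ be its endpoint law. Since $p_n/\gamma$ depends only on $y_n$, a proposal between two paths in $\mathcal A$ is accepted with probability at least $e^{-2\eta}$. On $\mathcal A$, the regeneration density is at least $e^{-2\eta}$ times the ideal one. Hence, given $x$, the actual trajectory law is at least $e^{-4S\eta}$ times the ideal law on $\mathcal E$. Under (4.8), this gives
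$$\mathsf{TV}(\widehat\nu_x,\nu_x)\le Q^{-6}.\tag{4.9}$$

A polynomial could still be huge on the small remaining event. This is where exact stationarity is needed: averaged over the anchor, $W$ is exactly Gaussian. By Lemma 2, (4.1) and Markov's inequality, all but a $2Q^{-2}$ fraction of anchors satisfy
$$\mathbb E_{\widehat\nu_x}\big[|\overline\theta^i-\theta^i|+(|\theta^i|-Q^2)_+\big]\le1,\qquad\mathbb E_{\widehat\nu_x}|\mathsf H(W)|^2\le Q^2\dim\mathsf H.\tag{4.10}$$
Except with probability $e^{-Q/5}$, one of our anchors satisfies both (4.8) and (4.10). Fix it.

*The fit is close to $\theta^i$.* We have $|\beta|\le Q^2$ always. So (4.8)–(4.10) imply $\mathbb E_{\widehat\nu_x}|\overline\theta^i(W)-\beta|\le C\ell^8$. By Lemma 12(b) and (4.10), the solution $\widehat\theta$ of (4.4) obeys the same bound with a larger $C$, except with probability $Q^{-10}$.

By Markov's inequality, (4.8) and (4.9), the set
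$$E=\{\xi\in\mathcal A:\ |\widehat\theta(W)-\theta^i(W)|\le C\ell^8\}$$
has $\nu_x(E)\ge1/2$. The KL bound in (4.8) then forces $P(E)\ge e^{-26\ell}$. Hence
$$\gamma\big(|\widehat\theta-\theta^i|\le C\ell^8\big)\ge\widehat P(E)\ge e^{-27\ell}.$$
The gradient of $|\widehat\theta-\theta^i|$ has norm at most $2A+\mathsf{pen}(\widehat\theta,\cdot)$. By Lemma 10, its mean is at most $C\ell^8+C\sqrt\ell\le D$. A union bound over anchors and heavy components finishes the proof. ∎

### 4.5 Step 4: putting everything together

Start with the single reference of length $0$. Repeat the following $Q^4$ times.

1. Extend each reference by $Q^{46}$ zero blocks.
2. Run Step 2.
3. Run Step 3.

By (4.1), an extension increases each distance by at most $\sqrt{Q^{46}h}\,Q\le1$. Lemmas 5 and 6 therefore maintain a reference within $D$ of every heavy component. With probability at least $1-2Q^{-2}$, the last round gives
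$$P\Big(\max_{t<T}|\widehat\mu_t-m_t|>h\Big)\le h+K/Q .$$

Project each $\widehat\mu_t$ onto the ball of radius $Q_0^2$. By Jensen's inequality and Lemma 1(a), $\mathbb E(|m_t|-Q_0^2)_+^2\le e^{-Q_0}$. So each projected estimate has mean squared error at most $Q_0^{-14}$.

It remains to remove the dependence on the history. Draw $g'_1,\dots,g'_T$ once. Define $\widehat m_t(y)$ by evaluating the projected estimate on the bridge (2.1) with $y_t=y$. Averaged over $g'$, the error is unchanged. Hence $\varepsilon^2_{\mathsf{score}}\le Q_0^{-13}$ with probability at least $1-1/Q_0$. Lemma 9(a), data processing and Pinsker's inequality give the three bounds of the theorem.

There are polynomially many convex programs, each of size $\exp(O(\ell D^{100}))$. The ellipsoid method solves each in time polynomial in that size. Indeed, (4.2) has a bounded objective, and the feasible set of (4.4) contains a ball of inverse quasi-polynomial radius around $0$ with high probability. All other operations evaluate explicit polynomials and densities. ∎

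## 5 Discussion

For mixtures of distributions with bounded posterior covariance, the score accuracy assumed in diffusion convergence theory can be attained in quasi-polynomial time. The reverse process has a second role in the proof: besides generating samples, it supplies the local coordinates in which the next score is learned.

Several questions remain. Our exponent is far above the lower bound of Proposition 1. For strongly log-concave components, one would like the exponent to depend polynomially on $\kappa$, which would permit a vanishing stopping level. Components that are merely log-concave are not covered. Finally, we do not know whether gradient descent on a standard architecture achieves a comparable guarantee.

## Appendix A. Proofs of the auxiliary lemmas

### A.1 Proof of Lemma 1

**(a)** We use the Brownian transport argument of Mikulincer and Shenfeld (2024). Let $f_u$ be the density of $\pi^j*\mathcal N(0,uI)$. For $u\ge1$, Assumption 1 gives
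$$-u^{-1}I\preceq\nabla^2\log f_u\preceq(2\kappa u^{-2}-u^{-1})I.$$
The tilt in the statement is the law at time $1/s$ of
$$\mathrm dZ_a=\nabla\log f_{1+1/s-a}(Z_a)\,\mathrm da+\mathrm d\mathsf B_a,\qquad Z_0=y/s .$$
By Grönwall's inequality, perturbing the Brownian motion $\mathsf B$ by a path $k$ moves the endpoint by at most
$$\|\dot k\|_{L^2}\Big(\int_1^\infty e^{4\kappa}u^{-2}\mathrm du\Big)^{1/2}=\sqrt\Gamma\,\|\dot k\|_{L^2}.$$
The Gaussian log-Sobolev inequality therefore transfers with constant $\Gamma$. Taking $y=0$ and $s\to0$ gives the claim for $X$ itself. It follows that $\mathbb E|X|^2\le2R^2+\Gamma d$. The bound on $m^j_t$ holds because it is $\Gamma$-Lipschitz and $\mathbb E|m^j_t(y_t)|\le Q_0$.

**(b)** Fix a posterior, and expand in its Appell polynomials:
$$e^{\langle u,x\rangle}/\mathbb Ee^{\langle u,X\rangle}=\sum_q\langle R_q(x),u^{\otimes q}\rangle .$$
For $q\ge1$ we have $\mathbb ER_q=0$. For a symmetric tensor $U$, the gradient of $\langle U,R_q\rangle$ is the contraction of $U$ with $R_{q-1}$. The Poincaré inequality and induction give $\mathbb E\langle U,R_q\rangle^2\le\Gamma^q\|U\|_{\mathrm F}^2$. Since $\nabla^q\langle u,m\rangle/q!=\mathbb E[\langle u,X-m\rangle R_q]$, Cauchy–Schwarz gives the first bound. This argument works for every real $s>0$ in place of $th$.

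The chain rule, together with multiplicativity of operator norms under tensor products, gives
$$[F\circ G]_q\le\sum_{l\ge1}[F]_l\sum_{q_1+\dots+q_l=q}[G]_{q_1}\cdots[G]_{q_l}.\tag{A.1}$$
Under $\widetilde P^j$, we have $y_t=\sqrt h\sum_{l\le t}W_l+h\sum_{l<t}m^j_l(y_l)$. Put $z=e^{-2\Gamma}/(2\sqrt\Gamma)$ and $b_t=\sum_{q\ge1}z^q\sup[y_t]_q$.

Whenever $b_l\le1/(2\sqrt\Gamma)$, (A.1) bounds the corresponding series for $m^j_l\circ y_l$ by $2\Gamma b_l$. Thus $b_t\le z+2\Gamma h\sum_{l<t}b_l$, and induction gives $b_t\le ze^{2\Gamma}=1/(2\sqrt\Gamma)$. The second bound follows with $A=\sqrt\Gamma/z$.

**(c)** Let $\overline X$ be a centered posterior sample and $\overline X'$ an independent copy. The one-step density ratio of $P^j$ to $\widetilde P^j$, as a function of the innovation $w$, is
$$r(w)=\mathbb Ee^{\sqrt h\langle\overline X,w\rangle-h|\overline X|^2/2}.$$
By Jensen's inequality, $r\ge e^{-h\Gamma d/2}$. Sub-Gaussianity gives
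$$\mathbb E_\gamma r^2=\mathbb Ee^{h\langle\overline X,\overline X'\rangle}\le(1-h^2\Gamma^2)^{-d/2}.$$
Since $\mathbb E_\gamma r^{-1}=1+\mathbb E_\gamma[(r-1)^2/r]$, both moments are at most $1+4h^2\Gamma^2d$, uniformly in the past. Multiply over the $1/h$ steps.

**(d)** The maps $v^j$ and $\theta^j$ are $\Gamma$- and $A$-Lipschitz. Apply these bounds to the identities $\theta^j(W)=v^j(W+\theta^j(W))$ and $v^j(\xi)=\theta^j(\xi-v^j(\xi))$. ∎

### A.2 Proof of Lemma 2

Projection preserves causality and decreases $L^2$ norms. A Hermite component $f$ of degree $k$ satisfies $\mathbb E\|\nabla^qf\|_{\mathrm F}^2=k(k-1)\cdots(k-q+1)\|f\|_2^2$. So for $M=D^8$ and $0\le q\le D^7$,
$$\mathbb E\|\nabla^q(\theta^j_t-\overline\theta^j_t)\|_{\mathrm F}^2\le\frac{\mathbb E\|\nabla^{q+M}\theta^j_t\|_{\mathrm F}^2}{(D^{33}/2)^{M}}\le hd\Big(\frac{2(2AM)^4}{D^{33}}\Big)^M\le h\alpha^6 .$$
Sum the square roots over $t$ and $q$, and use Lemma 1(b) and (4.1). ∎

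### A.3 Proof of Lemma 3

Work in the coordinates $W$ of $\theta$, restricted to $t$ blocks. Then $P_\theta=\gamma$, and $\widetilde P^j$ has density $q_\Delta$, where
$$\Delta(W)=v^j(W+\theta(W))-\theta(W).$$
By Lemma 1(d), $\mathbb E_\gamma|\Delta|$ is within a factor $C$ of $\rho$. For any set $\mathcal I$ of blocks,
$$\|\nabla\Delta_{\mathcal I}\|\le C\sqrt{h|\mathcal I|}\,(1+\mathsf{pen}).\tag{A.2}$$
By Lemma 1(c) and Cauchy–Schwarz, it suffices to prove both parts with $\widetilde P^j$ in place of $P^j$ and a constant multiple of $M$ in place of $M$.

**(a)** Lemma 10 and (A.2) give $\gamma(|\Delta|^2>a)\le e^{-2M}$ for $a=CM$. By Lemma 9(c),
$$\gamma(E)\le e^{-2M}+e^{a/2}\widetilde P^j(E)^{1/2}.$$
This proves one direction.

For the other, we need a tail bound for $|\Delta|$ under $\widetilde P^j$. Split time into $b\le C$ consecutive windows $\mathcal I_1,\dots,\mathcal I_b$, on each of which the prefactor in (A.2) is at most $1/20$. Let $a_0$ be a large constant multiple of $M$, and put $a_k=2^ka_0$. Lemma 10 gives
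$$\gamma(|\Delta_{\mathcal I_k}|^2>a_{k-1})\le e^{-4a_{k-1}}.$$

Let $E_k$ be the event that the running sum of $|\Delta_l|^2$ is at most $a_{k-1}$ before $\mathcal I_k$ and exceeds $a_k$ during $\mathcal I_k$. Set the drift to zero from the first step at which this sum exceeds $a_k$. The stopped drift is causal, has squared norm at most $a_k$, and gives $E_k$ the same probability. By Lemma 9(c),
$$\widetilde P^j(E_k)\le e^{a_k/2}e^{-2a_{k-1}}\le e^{-a_0}.$$
Hence $\widetilde P^j(|\Delta|^2>a_b)\le be^{-a_0}$. Applying Lemma 9(c) once more,
$$\widetilde P^j(E)\le be^{-a_0}+e^{a_b/2}\gamma(E)^{1/2},\qquad a_b\le CM .$$

**(b)** If $\rho^2\ge CM$, Lemma 10 gives $\gamma(|\Delta|^2\le16M)\le e^{-2M}$. On the complement, Lemma 9(b) bounds the overlap by $e^{-2M}$. ∎

### A.4 Proof of Lemma 4

We use the random torus $W_\phi$ and the difference operator $\mathsf D$ of Lemma 11 twice.

**The log-ratios are nearly polynomials.** We have
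$$\log L_j=f(W)-\tfrac12|W+\theta(W)|^2+\tfrac12|W|^2,\qquad f=\Lambda^j_t\circ y_t,$$
where $y_t$ is a polynomial in $W$. Only $f$ needs to be approximated. Take $J=D^7$ and $\varphi=D^{-8}$.

Outside $\gamma$-probability $2\alpha$, we have $\mathsf{pen}\le1$ and $|\sqrt h\sum_{l\le t}W_l|\le Q$. By Lemma 11(b), outside probability $(7D^{40})^J\cdot2\alpha\le\sqrt\alpha$, the whole torus satisfies
$$|y_t|\le Q^3\qquad\text{and}\qquad[y_t]_q\le5A^q\quad(1\le q\le J).$$
Call this event $\mathcal G$. On it, Lemma 1 gives $|f|\le Q^7$ and $[\Lambda_t^j]_q\le Q^4\Gamma^{q/2}$. By (A.1), $\|\nabla^Jf\|_{\mathrm F}\le Q^4J!\,C^J$ on the whole torus.

At each fixed $\phi$, the derivative $\partial_1\cdots\partial_Jf(W_\phi)$ equals $J^{-J/2}\nabla^Jf(W_\phi)$ applied to $J$ independent standard Gaussian vectors. These vectors are also independent of $W_\phi$. Apply Cauchy–Schwarz in $\phi$, and enlarge $\mathcal G$ to the event that the derivative bound holds at the single point $W_\phi$. This gives
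$$\mathbb E[(\mathsf Df)^2\mathbf 1_{\mathcal G}]\le(\varphi^JQ^4J!\,C^J)^2\le e^{-3J}.$$

Let $\overline f$ be $f$ clipped to $[-Q^7,Q^7]$. Then $\mathsf D\overline f=\mathsf Df$ on $\mathcal G$, and $|\mathsf D\overline f|\le2^JQ^7$ always. By Lemma 11(a), $\overline f$ is within $e^{-J}$ in $L^2(\gamma)$ of a polynomial of degree $3D^{30}$.

Next, $\gamma(L_j>e^x)$ and $P^j(L_j<e^{-x})$ are both at most $e^{-x}$. Apply Lemma 3(a) with $M=D^6$ to the second event. We obtain, for each $j$ with $c_j>0$, a polynomial $U_j$ of degree at most $2D^{33}$ such that
$$|\log L_j-U_j|\le e^{-D^6}\quad\text{and}\quad|U_j|\le CD^6\qquad\text{outside }\gamma\text{-probability }3e^{-D^6}.\tag{A.3}$$

**Applying the nonlinearity.** Put $\chi(u)=\mathsf{sat}(\sum_jc_je^{u_j})^{1/2}$; we may assume some $c_j>0$. On real arguments, $\chi$ is bounded by $\sqrt B$ and is $\sqrt B$-Lipschitz in the maximum norm. By (A.3), it suffices to approximate $F=\chi((U_j)_j)$.

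On the strip $\max_j|\mathrm{Im}\,u_j|\le1$, the sum $\sum_jc_je^{u_j}$ has positive real part. So $\chi$ is holomorphic there and is still bounded by $\sqrt B$.

Now take $J=D^5$ and $\varphi=D^{-45}$. By Lemma 11(b), outside probability $e^{-D^6/2}$, every $|U_j(W_\phi)|$ is at most $CD^6$ on the whole torus. Bernstein's inequality, applied to each term of the Taylor series, then gives for complex $\zeta$
$$|U_j(W_{\phi+\zeta})-U_j(W_\phi)|\le CD^6\big(e^{2D^{33}J\|\zeta\|_\infty}-1\big).$$
This is at most $1$ when $\|\zeta\|_\infty\le1/(CD^{44})$. Cauchy's estimate yields $|\mathsf DF|\le\sqrt B\,(C/D)^J$. On the exceptional event, $|\mathsf DF|\le2^J\sqrt B$. Thus $\|\mathsf DF\|_2\le e^{-2D^5}$, and Lemma 11(a) gives a polynomial of degree $3D^{100}$. ∎

### A.5 Proof of Lemma 5

Fix $\theta$ and $t$. Put $\varrho=p_t/p_{\theta,t}$ and $z^\star=\mathsf{sat}(\varrho)$. Up to a constant, the population objective in (4.2) is $\mathcal J(z)=\mathbb E_P\psi(z)-\mathbb E_\gamma z$. Since $1/z^\star=1/\varrho+1/B$, direct substitution gives
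$$\mathcal J(z^\star)-\mathcal J(z)=\mathbb E_P\,\Phi\Big(\frac{z\wedge B}{z^\star}\Big)+\mathbb E_\gamma(z-B)_+,\qquad\Phi(x)=x-1-\log x.\tag{A.4}$$

**A nearly optimal feasible point.** Call $j$ *near* if $\rho_t(\theta,\theta^j)\le D^2$, and *far* otherwise. Let $t_j\le t$ be the last time at which the distance is at most $D^2$. Put $L_j=p^j_{t_j}/p_{\theta,t_j}$.

One step increases the distance by at most $1$. So by Lemma 3(b), a far component has overlap at most $B^{-50}$ with $P_\theta$ at time $t_j$, and hence also at time $t$. Lemma 4, applied at times $t$ and $t_j$, supplies polynomials $V_0$ and $V_j$ approximating
$$F_0=\mathsf{sat}\Big(\sum_{j\text{ near}}w_jL_j\Big)^{1/2}\qquad\text{and}\qquad F_j=\mathsf{sat}(B^{-10}L_j)^{1/2}\quad(j\text{ far}).$$
Define
$$z^\circ=B^{-10}+V_0^2+4\sum_{j\text{ far}}V_j^2.$$
We have $\mathbb E_\gamma F_j^2\le B^{-10}$. The overlap bound gives $\mathbb E_\gamma|z^\star-F_0^2|\le KB^{-49}$. Hence $\mathbb E_\gamma|z^\circ-z^\star|\le B^{-9}$. In particular, $z^\circ$ is feasible.

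We claim that $z^\circ\ge(1-2/B)z^\star$ outside $P$-probability $CK/B$. There are three regions.

- The region $\varrho<1/B$ has probability at most $1/B$.
- On $1/B\le\varrho\le B^3$, we have $z^\star\ge1/(2B)$. By Markov's inequality, $|z^\circ-z^\star|\le B^{-2}$ there, outside probability $B^{-4}$.
- Suppose $\varrho>B^3$. Outside probability $K/B$, the label satisfies $w_Ip_t^I\ge p_t/B$. If $I$ is near, this gives $F_0^2\ge B-1$. If $I$ is far, then $L_I\ge B^{11}$ outside probability $B^{-39}$, and so $F_I^2\ge B/2$. By Lemma 3(a) with $M=D^4$, the relevant polynomial is within $1/B$ of its target, outside probability $e^{-D^4}$. In both cases $z^\circ\ge B-2$.

This proves the claim. Since $0\le\psi'(z)\le1/z$, we have
$$\psi(z^\star)-\psi(z^\circ)\le\log_+(z^\star/z^\circ)\le11\log B.$$
It follows that $\mathcal J(z^\star)-\mathcal J(z^\circ)\le B^{-1/2}$.

**Accuracy of the density.** By Lemma 12(a), for quasi-polynomial $N$, all the empirical objectives are uniformly within $1/B$ of their means, except with probability $Q^{-7}$. By (A.4) and $\Phi(e^x)\ge\min(x^2,1)/3$,
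$$P\big(|\log((z_\theta\wedge B)/z^\star)|>B^{-1/8}\big)\le CB^{-1/4}.$$

For every reference, $p_{\theta,t}z^\star=p_t/(1+\varrho/B)\le p_t$. If $I\in\mathcal N$, take a reference within $3D$ of $\theta^I$. Lemma 3(a) gives $p^I_t/p_{\theta,t}\le e^{CD^2}$ outside probability $e^{-D}$. Also $p_t\le e^Dp^I_t$ outside probability $Ke^{-D}$. For this reference, $\varrho\le\sqrt B$. Consequently
$$P\big(I\in\mathcal N,\ |\log(\widehat p_t/p_t)|>h^{10}\big)\le h^{10}.$$

**Accuracy of the gradient.** Shifting one coordinate of $\xi_t$ by $h^5$ changes the law of $(I,\xi)$ by at most $h^5$ in TV. So when $I\in\mathcal N$, the density estimate is accurate at all the points used, outside total probability $h^3$.

Outside probability $Te^{-Q}$, every $|y_t|$ is at most $Q$, and then $|m_t|\le Q^2$. The gradient of $\log(p_t/\gamma)$ in $\xi_t$ is $\sqrt h\,m_t$. Along the shifts, its second derivatives are at most $h(\Gamma+\max_j|m_t^j|^2)\le1$. Each coordinate of $m_t$ is therefore estimated to within $3h^{9/2}$. Chebyshev's inequality handles $\widehat\mu_0$. ∎

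### A.6 Proof of Lemma 7

For $0<s\le1$, let $f^j_s$ be the density of $\sqrt s\,X+G$ under $P^j$. It has log-Sobolev constant at most $1+\Gamma$, and $-I\preceq\nabla^2\log f^j_s\preceq\Gamma I$. Put
$$g=\log(f^j_s/f^i_s),\qquad H(s)=\mathbb Eg,\qquad\mathcal F(s)=\mathbb E|\nabla g|^2,$$
with expectations under $f_s^j$. We first prove the reverse log-Sobolev inequality
$$\mathcal F(s)\le C\ell^2\,(H(s)+1).\tag{A.5}$$

In continuous time, let $y_u=uX+\mathsf B_u$, and let $\delta_u$ be the difference of the two denoisers at $y_u$. Girsanov's theorem gives
$$g=\int_0^s\langle\delta_u,\mathrm d\overline{\mathsf B}_u\rangle+\tfrac12Z^2,\qquad Z^2=\int_0^s|\delta_u|^2\,\mathrm du,$$
where $\overline{\mathsf B}$ is the innovation Brownian motion. Thus $\mathbb EZ^2=2H(s)$ and $\mathcal F(s)=s\,\mathbb E|\delta_s|^2=2sH'(s)$.

The variable $Z$ is $C$-Lipschitz in $(X,\mathsf B)$, for the Euclidean and Cameron–Martin norms. The Poincaré inequality gives $\mathsf{Var}(Z^2)\le C\,\mathbb EZ^2$. Therefore $\mathsf{Var}(g)\le CH(s)$.

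Let $a_0^2=\mathsf{Var}(g)$ and $a_q^2=\mathbb E\|\nabla^qg\|_{\mathrm F}^2$. Let $\mathcal L$ be the Langevin generator of $f_s^j$. Integration by parts and Bochner's formula give
$$\|\nabla u\|_2^2\le\|u\|_2\|\mathcal Lu\|_2,\qquad\|\mathcal Lu\|_2^2\le\|\nabla^2u\|_2^2+\|\nabla u\|_2^2 .$$
Summing over tensor entries, we get $a_q^2\le a_{q-1}(a_{q+1}+a_q)$. So the ratio $a_q/a_{q-1}$ drops by at most $1$ when $q$ increases by one.

Let $J=\lceil\ell\rceil$. If $a_1>4\sqrt\Gamma Ja_0$, it follows that $a_J\ge a_1(3\sqrt\Gamma J)^{J-1}$. But Lemma 1(b) gives $a_J\le2\sqrt d\,\Gamma^{J/2}(J-1)!$, which forces $a_1\le1$. In either case, (A.5) holds.

Now take $s'=n'h$. Suppose two components overlap by at least $Q^{-12}$. Their normalized minimum then has KL divergence at most $12\ell$ from each. By Talagrand's inequality, their $W_2$ distance is at most $C\sqrt\ell$. Summing along the chain,
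$$\omega:=W_2(f^j_{s'},f^i_{s'})\le C\ell^{11/2}.$$
The HWI inequality (Otto and Villani, 2000) states that $H\le\omega\sqrt{\mathcal F}+\Gamma\omega^2/2$. With (A.5), it gives $H(s')\le C\ell^{13}$.

Since $\mathcal F=2sH'$ and $\log(n/n')\le C\ell^{-3}$, (A.5) and Grönwall's inequality give $H(nh)\le C\ell^{13}$. As $H$ is increasing,
$$\mathbb E_{P^j}|v^j-v^i|^2\le4hQ_0^2+\sum_{1\le t<n}\mathcal F(th)/t\le C\ell^{16}.$$
By Lemma 1(c),(d), $\rho_n(\theta^i,\theta^j)\le C\,\mathbb E_{\widetilde P^j}|v^j-v^i|\le C\ell^8$. ∎

### A.7 Proof of Lemma 8

For $l\ge1$, let $e_l$ be the KL divergence from $P$ of the law of $(I_l,\xi^l)$ given $\xi^0$, averaged over $\xi^0\sim P^i$. The chain rule splits it into a label part and a part conditional on the label.

By stationarity, $\mathbb E[1/w_{I_l}]\le K$. So the label part is at most
$$\mathbb E[\log(1/w_{I_l})\mid I_0=i]\le\log(K/w_i)\le2\ell .$$

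The next state depends only on $y_{n'}$. Because the bridge is fresh, $y_{n'}/(n'h)$ equals $y_n/(nh)$ plus independent noise of variance at least $\ell^{-3}/(nh)$. Under each component, $y_n/(nh)$ has log-Sobolev constant at most $(1+\Gamma)/(nh)$.

Convolution with $\mathcal N(0,\sigma^2I)$ contracts KL divergence to a measure of log-Sobolev constant $b$ by the factor $b/(b+\sigma^2)$ (Chen et al., 2022). Hence, with $a=1/(C\ell^3)$,
$$e_{l+1}\le(1-a)e_l+2a\ell .$$

To bound $e_1$, put $u=y_{n'}/\sqrt{n'h}$. By Bayes' rule, $e_1=\mathbb E\log(p(u\mid y_n)/p(u))$. The numerator is a Gaussian density of variance at least $\ell^{-3}$. The denominator is at least $w_if^i_{n'h}(u)$, and $f^i_{n'h}$ has entropy at most $Cd$. Thus $e_1\le Cd\ell$, and $e_S\le3\ell$. ∎

## Appendix B. Proof of Proposition 1

We may take $d=n^4$. Let $a=\mathbb E\tanh^2(1+G)\in(0,1)$, $q=\lfloor\log n/\log(1/a)\rfloor$ and $M=\binom nq$. For signs $\sigma_U$ indexed by the $q$-subsets of $[n]$, put
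$$f_\sigma(x)=\frac1{4\sqrt{nM}}\sum_U\sigma_U\prod_{i\in U}x_i .$$
By Hoeffding's inequality, at least half of the sign vectors satisfy $|f_\sigma|\le1/2$ on $\{\pm1\}^n$. Among them, greedily select $e^{M/8}/2$ vectors at pairwise Hamming distance at least $M/4$.

Let $\pi_\sigma$ be the product of $n^3$ copies of the law with density $1+f_\sigma$ relative to the uniform law on the cube. Each block is a reweighting of a product measure by a factor in $[1/2,3/2]$. So Assumption 1 holds with $\kappa=3$.

After unit noise, a block has density $1+f_\sigma(\tanh z)$ relative to the noisy uniform law. The monomials in $\tanh z$ are orthogonal, with squared norm $a^q\ge1/n$. Distinct selected blocks therefore have squared Hellinger distance $\Omega(n^{-2})$, and their products have TV distance $1-o(1)$. Each product has KL divergence at most $n^3$ from the noisy uniform law. By Fano's inequality, $\Omega(M/n^3)=d^{\Omega(\log d)}$ samples are needed. ∎

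## Appendix C. Technical lemmas

**Lemma 9.** *(a) If $v_t=\sqrt h\,\widehat m_{t-1}(y_{t-1})$, then $\mathsf{KL}(p_T\|q_v)\le\frac h2\mathbb E|X|^2+\frac12\varepsilon_{\mathsf{score}}^2$.*

*(b) For causal $v$ and $v'$, we have $\int_{|v-v'|^2>a}\min(q_v,q_{v'})\le e^{-a/8}$.*

*(c) For causal $v$ and any event $E\subseteq\{|v|^2\le a\}$, we have $q_v(E)\le e^{a/2}\gamma(E)^{1/2}$ and $\gamma(E)\le e^{a/2}q_v(E)^{1/2}$.*

*Proof.* (a) Put $e_t=\mathbb E|X-m_t|^2$. Step $t+1$ contributes $\frac h2\mathbb E|X-\widehat m_t|^2$, minus the conditional mutual information of $X$ and $\xi_{t+1}$ given $\xi_{\le t}$. The I-MMSE formula (Guo, Shamai and Verdú, 2005) bounds that information below by $he_{t+1}/2$. The sum telescopes.

(b) Use $\sqrt{q_vq_{v'}}=e^{-|v-v'|^2/8}q_{(v+v')/2}$.

(c) Use Cauchy–Schwarz with $q_v^2/\gamma=e^{|v|^2}q_{2v}$ and $\gamma^2/q_v=e^{|v|^2}q_{-v}$. ∎

**Lemma 10.** *If $F$ is locally Lipschitz, integrable, and $\mathbb E_\gamma(|\nabla F|-L)_+\le b$, then for $x\geq 0$,*
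$$\gamma(|F-\mathbb EF|>x+1)\le2e^{-x^2/(5L^2)}+2b.$$

*Proof.* We use the Maurey–Pisier argument. Write $\nabla F=F_1+F_2$ with $|F_1|\le L$ and $\mathbb E|F_2|\le b$. Integrate along the quarter circle joining $W$ to an independent copy, and average over the copy. At each angle, position and velocity are independent standard Gaussians. By Jensen's inequality, the contribution of $F_1$ has moment generating function at most $e^{\pi^2\lambda^2L^2/8}$. The contribution of $F_2$ has $L^1$ norm at most $\pi b/2$. ∎

**Lemma 11.** *Let $g_a,g'_a$, for $1\le a\le J$, be independent standard Gaussian vectors, and let $0<\varphi\le1$. Define*
$$W_\phi=J^{-1/2}\sum_{a}(g_a\cos\phi_a+g'_a\sin\phi_a),\qquad\mathsf Df=\sum_{e\in\{0,1\}^J}(-1)^{J-\sum_a e_a}f(W_{\varphi e}).$$
*For smooth $f$, this equals $\int_{[0,\varphi]^J}\partial_1\cdots\partial_Jf(W_\phi)\,\mathrm d\phi$.*

*(a) Every $f\in L^2(\gamma)$ is within $\|\mathsf Df\|_2$ of a polynomial of degree at most $3J^2/\varphi^2$.*

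*(b) For each $r\ge1$, there is a fixed grid of at most $(7rJ)^J$ angles with the following property. For every polynomial $U$ of degree at most $r$ with values in a normed space, $\sup_\phi\|U(W_\phi)\|$ is at most twice its maximum on the grid.*

*Proof.* (a) The vectors $W_\phi$ and $W_{\phi'}$ are standard Gaussian with correlation $J^{-1}\sum_a\cos(\phi_a-\phi'_a)$. Let $f_k$ be the Hermite components of $f$. The multinomial theorem gives
$$\mathbb E(\mathsf Df)^2=\sum_k\|f_k\|_2^2\ \mathbb E\prod_a\big(2-2\cos^{k_a}\varphi\big),$$
where $(k_a)$ are the counts of $k$ balls thrown uniformly into $J$ bins. The last factor is at least $2^J(1-Je^{-k\varphi^2/(3J)})$. This is at least $1$ when $k\ge3J^2/\varphi^2$.

(b) The map $\phi\mapsto U(W_\phi)$ is a trigonometric polynomial of degree at most $r$ in each angle. By Bernstein's inequality, each partial derivative is at most $r$ times the supremum. Take grid spacing at most $1/(rJ)$. ∎

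**Lemma 12** (van der Vaart and Wellner, 1996, Sections 2.6, 2.7.4 and 2.14)**.** *Consider the supremum, over a function class, of the absolute difference between an average of $N$ independent samples and its mean. Its expectation is at most a universal constant times:*

*(a) $M\sqrt{k/N}$, if the functions are bounded by $M$ and are obtained by composing one monotone function with members of a $k$-dimensional vector space;*

*(b) $M\|G\|_2\sqrt{k/N}$, if the functions $f_a$ are indexed by a subset of the ball of radius $M$ in $\mathbb R^k$, with $|f_a|\le MG$ and $|f_a-f_{a'}|\le G|a-a'|$.*

In our applications of (b), the parameter is the vector of Hermite coefficients. The function $G$ is a polynomial factor times the norm of the Hermite features, or of their derivatives of order at most $D^7$. In every application, $k$, $M$ and $\|G\|_2$ are quasi-polynomial.

## References

[A] Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154.

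[B] Gaussian-rate polynomial approximation for strongly log-concave measures. arXiv:2612.44755.

[C] Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425.

Azangulov, I., Deligiannidis, G., and Rousseau, J. (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions. Preprint.

Bizeul, P. and Klartag, B. (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

Chakraborty, S., Berthet, Q., and Bartlett, P. L. (2026). Generalization properties of score-matching diffusion models for intrinsically low-dimensional data. arXiv:2603.03700.

Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. (2026a). High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338.

Chen, F., Chen, S., Chewi, S., Lu, J., Wang, L., and Zhang, M. S. (2026b). Settling the query complexity of diffusion model sampling. arXiv:2612.31494.

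Chen, S., Kontonis, V., and Shah, K. (2024). Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893.

Chen, Y., Chewi, S., Salim, A., and Wibisono, A. (2022). Improved analysis for a proximal algorithm for sampling. *COLT*.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Gatmiry, K., Kelner, J., and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.

Ho, J., Jain, A., and Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Lee, Y. T., Shen, R., and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Li, G. and Yan, Y. (2024). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv preprint.

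Marteau-Ferey, U., Bach, F., and Rudi, A. (2020). Non-parametric models for non-negative functions. *NeurIPS*.

Mikulincer, D. and Shenfeld, Y. (2024). The Brownian transport map. *Probab. Theory Related Fields* 190.

Montanari, A. (2023). Sampling, diffusions, and stochastic localization. Preprint.

Oko, K., Akiyama, S., and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.

Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S., and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, S. and Zhang, X. (2026). Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482.

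Wibisono, A., Wu, Y., and Yang, K. Y. (2024). Optimal score estimation via empirical Bayes smoothing. *COLT*.

Wu, J. and Cai, C. (2026). Diffusion models are statistically optimal for learning low-dimensional multi-modal distributions. arXiv:2605.30153.

Xun, Z. and Price, E. (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
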